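\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Complexity Classification of Iterated Strategy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pauly classified the complexity of deciding whether a given strategy of a two-player game can be removed by iterated elimination, with comparisons between pure strategies only. We give a short proof of the entire classification. One $2 \times 2$ block matrix replaces his five reductions for $P$- and $NP$-hardness, and one exchange lemma yields both polynomial time algorithms for constant-sum games. The same matrix settles the four cases with two payoff values that his 2009 preprint left open.
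\end{abstract}

\section{Introduction}
A player who discards a bad option also changes what the opponent has to guard against, and this may expose a bad option on the other side. How hard it is to predict the outcome depends on what counts as bad, on the number of payoff values, and on whether the game is constant-sum. Pauly \cite{pauly} worked out this dependence case by case. We show that most of the cases have a common explanation.

A game is a pair $(A,B)$ of payoff matrices, for the row player and the column player respectively. A subgame $G=(I,J)$ consists of non-empty sets of rows and columns, and we write $x \in G$ if the strategy $x$ belongs to one of them. Comparing two strategies \emph{against $G$} means comparing their owner's payoffs against each opposing strategy in $G$. The two strategies need not belong to $G$ themselves. The terminology below is that of \cite{pauly}.\footnote{Many authors say \emph{weak} and \emph{very weak} dominance for what is called dominance and weak dominance here.}

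\begin{definition}[Domination]
Let $x \neq y$ be strategies of the same player. Against $G$, the strategy $y$
\begin{enumerate}
\item \emph{weakly dominates} $x$, if it is never worse than $x$;
\item \emph{dominates} $x$, if it is never worse and at least once better;
\item \emph{strictly dominates} $x$, if it is always better.
\end{enumerate}
\end{definition}

\begin{definition}[Modes of elimination]
In the modes \textsc{Weak}, \textsc{Dominance} and \textsc{Strict}, a step removes from $G$ one strategy that is, respectively, weakly dominated, dominated or strictly dominated against $G$ by a strategy of $G$. In the mode \textsc{Simultaneous}, a step removes all dominated strategies of both players. In the mode \textsc{Response}, a step removes one strategy $x$ such that against each opposing strategy in $G$, some strategy of $G$ does better than $x$.
\end{definition}

A subgame is \emph{reachable} if a sequence of steps leads to it from the whole game, and \emph{terminal} if nothing more can be removed from it. A strategy is \emph{eliminable} if it is missing from some reachable subgame. We write $[\varphi]$ for $1$ if $\varphi$ holds and for $0$ otherwise.

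\section{The Computational Problems}
\begin{definition}
The name of a mode also denotes the problem of deciding, given a game and a row $s$, whether $s$ is eliminable in that mode. The prefix $k$- restricts the input to games in which $A$ and $B$ together have at most $k$ distinct entries. The prefix \textsc{Z}- restricts it to constant-sum games.
\end{definition}

Only the order of each player's payoffs matters, so we may replace payoffs by their ranks, which takes logarithmic space. In a constant-sum game we think of the column player as minimizing $A$. All the problems lie in $NP$, since the sequence of steps can be guessed. We shall use the following standard facts.

\begin{lemma}
\label{basic}
Let $K$ be reachable in one of the modes \textsc{Weak}, \textsc{Dominance}, \textsc{Strict}.
\begin{enumerate}
\item Each strategy outside $K$ is weakly dominated against $K$ by a strategy of $K$.
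\item In the mode \textsc{Strict}, if $K$ is terminal, then no strategy of $K$ is eliminable.
\end{enumerate}
\begin{proof}
For 1, pass from a removed strategy to the one that eliminated it, and repeat. The times of removal increase, so this ends in $K$, and each comparison along the way is valid against $K$.

For 2, consider the first step of any sequence that removes some $x \in K$. Then $x$ is strictly dominated against $K$ by some strategy, and by 1 also by a strategy of $K$. So $K$ is not terminal.
\end{proof}
\end{lemma}

\section{Previous and new Results}
Our aim is the following theorem. Completeness refers to logarithmic space reductions.

\begin{theorem}
\label{main}
The problems have the following complexity.
\begin{center}
\begin{tabular}{l|lll}
 & $k=2$ & $k=3$ & $k \geq 4$, or no bound \\
\hline
\textsc{Response} & $NL$-complete & $NL$-complete & $NL$-complete \\
\textsc{Z-Strict} & in $L$ & $NL$-complete & $P$-complete \\
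\textsc{Strict} & $NL$-complete & $P$-complete & $P$-complete \\
\textsc{Simultaneous} & $P$-complete & $P$-complete & $P$-complete \\
\textsc{Z-Simultaneous} & $P$-complete$^*$ & $P$-complete & $P$-complete \\
\textsc{Z-Dominance} & $P$-complete$^*$ & $P$-complete & $P$-complete \\
\textsc{Z-Weak} & $P$-complete$^*$ & $P$-complete & $P$-complete \\
\textsc{Weak} & $NP$-complete$^*$ & $NP$-complete & $NP$-complete \\
\textsc{Dominance} & $NP$-complete & $NP$-complete & $NP$-complete
\end{tabular}
\end{center}
\end{theorem}

The entries without a star form the classification of \cite{pauly}, where the last line is quoted from Conitzer and Sandholm \cite{conitzer}. For the starred entries, \cite{pauly} gives only membership in $P$ in the constant-sum cases, and $P$-hardness of 2-\textsc{Weak}.\footnote{Theorem numbers and statements about open cases refer to the preprint \cite{pauly}. We have not been able to consult the text of the journal version \cite{paulyjournal}, and claim no priority over it for the starred entries.} The study of $P$-hardness in this setting goes back to Knuth, Papadimitriou and Tsitsiklis \cite{knuth}, and that of $NP$-hardness to Gilboa, Kalai and Zemel \cite{gilboa93}.

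The main simplification concerns hardness. Theorems 6.5--6.8 and 7.1 of \cite{pauly} construct five different games, the first four from two special normal forms of circuits, and each game is analysed separately. We analyse one $0/1$ matrix (Lemma \ref{matrix}). Adding $1$ to the payoffs of some strategies then gives the results for strict dominance, and changing some columns of one player's matrix gives $NP$-hardness. The encoding of a truth value by two strategies that can eliminate each other is taken from \cite[Theorem 7.1]{pauly}.

Membership of \textsc{Z-Dominance} in $P$ was shown independently in \cite{pauly} and by Brandt, Brill, Fischer and Harrenstein \cite{brandt}. The idea of eliminating greedily while protecting strategies needed in the last step comes from these papers. Pauly justifies his algorithms for \textsc{Z-Weak} and \textsc{Z-Dominance} by two separate arguments that rearrange elimination sequences. We treat both problems with one invariant (Lemma \ref{exchange}). Its proof exchanges strategies with equal payoffs, a device familiar from work on order independence \cite{gilboa90,marx}; see also \cite{amarilli} for $0/1$ matrices.

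For the results inside $NL$ we keep Pauly's reduction to cycles in graphs and his games, and only streamline the arguments. No result about games is used without proof.

\section{Complexity classes and their complete problems}
We use $NL=coNL$ and the completeness of three textbook problems \cite{papadimitriou}: reachability in directed acyclic graphs for $NL$, evaluation of monotone circuits for $P$, and satisfiability of CNF formulas for $NP$. Two reformulations will be convenient.

\begin{definition}
\textsc{CycleReach} asks whether a cycle can be reached from a given vertex of a directed graph. Loops count as cycles.
\end{definition}

This problem is in $NL$: guess a walk with as many edges as there are vertices. It is $NL$-hard: in an acyclic graph, attach a $2$-cycle to the target vertex. Subdividing every edge afterwards, we may assume that the graph is bipartite and has no $2$-cycles. As $NL=coNL$, the complementary problem is $NL$-complete as well.

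\begin{definition}
A \emph{rule system} consists of a finite set of atoms and a list of rules $c$, each of the form $h(c) \leftarrow b(c)$. The \emph{body} $b(c)$ is a set of atoms, and the \emph{head} $h(c)$ is an atom outside $b(c)$. Inductively, a rule \emph{fires} once all atoms of its body are derived, and its head is then \emph{derived}. \textsc{Horn} asks whether a given rule fires.
\end{definition}

\textsc{Horn} is $P$-hard. Given a monotone circuit, take its gates as atoms. Use $g \leftarrow \{u,v\}$ for $g=u \wedge v$, the two rules $g \leftarrow \{u\}$ and $g \leftarrow \{v\}$ for $g = u \vee v$, and $g \leftarrow \emptyset$ for a true input $g$. Ask about one further rule with a new head whose body is the output gate.

To \emph{pad} a rule system, add atoms $\bot,\bot'$, three copies of $\bot \leftarrow \{\bot'\}$, and three copies of $x \leftarrow \{\bot\}$ for every atom $x \neq \bot$, including $\bot'$. These padding rules never fire. Afterwards every atom is the head of at least three rules.

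\section{Inside $NL$}
In this section the mode is \textsc{Strict} or \textsc{Response}. A \emph{best response} to $z$ is a strategy that does best against $z$ in the whole game. In both modes, a best response to $z$ cannot be removed while $z$ is present.

\begin{lemma}
\label{graph}
Suppose that the strategies are the vertices of a directed graph, and that in each reachable subgame $G$ the strategies that can be removed next are exactly those without a successor in $G$. Then a strategy is eliminable iff no cycle can be reached from it.
\begin{proof}
No vertex of an infinite walk can be the first of that walk to be removed. Conversely, in a terminal subgame every vertex has a successor, and so starts an infinite walk.
\end{proof}
\end{lemma}

\begin{theorem}
\label{innl}
\textsc{Response}, 2-\textsc{Strict} and 3-\textsc{Z-Strict} are in $NL$, and 2-\textsc{Z-Strict} is in $L$.
\begin{proof}
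In each case we either answer directly or construct a graph for Lemma \ref{graph}, using logarithmic space.

\begin{description}
\item[\textsc{Response}.] Draw $x \to z$ if $x$ is a best response to $z$. A reachable subgame that contains $z$ contains all best responses to $z$, so these are also the best responses within the subgame. Hence the lemma applies.

\item[2-\textsc{Strict}.] Let the payoffs be $0$ and $1$. Call a strategy \emph{safe} if it earns $1$ against the whole current subgame. A safe strategy stays safe and is never removed. A strategy is strictly dominated iff it earns only $0$ and its owner has a safe strategy.

If neither player has a safe strategy, nothing can be removed. Otherwise choose a player who has one, and remove all strategies of this player that earn only $0$. By Lemma \ref{basic} we may continue from the resulting subgame. If the opponent has no safe strategy there, it is terminal. If the opponent has one, the lemma applies to that subgame, with $x \to z$ whenever $x$ earns $1$ against $z$.

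\item[2- and 3-\textsc{Z-Strict}.] Let $A$ have entries in $\{0,1,2\}$, using only $0$ and $2$ if there are two values. Let $R$ be the set of rows without a $0$, and $C$ the set of columns without a $2$. A row that strictly dominates another in a reachable subgame has no $0$ in that subgame. It then lies in $R$, since any column in which it has a $0$ is a best response to it and would still be present. Likewise, only columns of $C$ can eliminate columns.

If $R$ is empty, the answer is no. If $C$ is empty, no column is ever removed, and we test whether $s$ is strictly dominated in the whole game. All entries in $R \times C$ equal $1$, so this covers the case of two values.

Otherwise, let $C^+ \supseteq C$ consist of the columns with a $1$ in some row of $R$, and $R^+ \supseteq R$ of the rows with a $1$ in some column of $C$. Each member of $R^+ \cup C^+$ is a best response to a member of $R \cup C$, so none can be the first of them to be removed. Outside $C^+$, the rows of $R$ have only $2$s. Hence a row of a reachable subgame is strictly dominated iff it has no $2$ in that subgame and some row of $R$ beats it throughout $C^+$. The dual statement holds for columns. So draw $i \to j$ if $A_{ij}=2$ and $j \to i$ if $A_{ij}=0$. Add a loop at each row that no row of $R$ beats throughout $C^+$, and at each column that no column of $C$ beats throughout $R^+$. \qedhere
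\end{description}
\end{proof}
\end{theorem}

\begin{theorem}
\label{nlhard}
2-\textsc{Response}, 2-\textsc{Strict} and 3-\textsc{Z-Strict} are $NL$-hard.
\begin{proof}
Take a bipartite directed graph without $2$-cycles. Its vertices $u$ on the side of the start vertex become rows, and the other vertices $v$ become columns. Add a row $p$ and a column $q$, and define $(A,B)$ by
$$\begin{array}{c|cc}
 & q & v \\ \hline
p & (1,1) & (1,0) \\
u & (0,1) & ([u \to v],[v \to u])
\end{array}$$
Both in $(A,B)$ and in the three-valued zero-sum game $(A-B,B-A)$, the strategies $p$ and $q$ are best responses to each other, so they stay. A vertex earns the top payoff $1$ against each remaining successor. If it has none, it is strictly dominated by $p$ or $q$. With loops at $p$ and $q$, Lemma \ref{graph} applies in both modes. Thus the start vertex is eliminable iff it reaches no cycle.
\end{proof}
\end{theorem}

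\section{$P$-completeness}
We give the algorithms first and then turn to hardness.

\begin{theorem}
\label{easy}
\textsc{Strict} and \textsc{Simultaneous} are in $P$.
\begin{proof}
Eliminate until the subgame is terminal. For \textsc{Strict} the order is irrelevant by Lemma \ref{basic}, and for \textsc{Simultaneous} there is no choice.
\end{proof}
\end{theorem}

For the next lemma fix a constant-sum game, two rows $s \neq t$ and a column $w$. Call these three strategies \emph{protected}. A \emph{barrier} in a subgame $G$ is a subgame $K \subseteq G$ that contains them and satisfies:
\begin{enumerate}
\item[(a)] $s$ is better than $t$ against some column of $K$;
\item[(b)] no unprotected strategy of $K$ is dominated against $K$ by a strategy of $G$.
\end{enumerate}

\begin{lemma}
\label{exchange}
If $G$ has a barrier, then it still has one after a weakly dominated unprotected strategy is removed.
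\begin{proof}
Let $K$ be a barrier, and let $y \in G$ weakly dominate the removed strategy $x$ against $G$. We may assume $x \in K$. By (b), $x$ and $y$ have equal entries of $A$ against $K$. Form $K'$ by replacing $x$ with $y$ (which may already lie in $K$). The equality preserves (a), and it preserves (b) for the owner of $x$.

It remains to check (b) for the opponent. Let $x$ be a row, the other case being dual. For any column $j \in K$ and any column $l \in G$ we have $A_{xj}=A_{yj}$ and $A_{xl} \leq A_{yl}$, so
$$A_{xj}-A_{xl} \;\geq\; A_{yj}-A_{yl}.$$
That is, the advantage of $l$ over $j$ is at least as large against $x$ as against $y$. If $l$ dominates $j$ against $K'$, it therefore does so against $K$, and $j$ must be protected.
\end{proof}
\end{lemma}

\begin{theorem}
\label{zinp}
\textsc{Z-Weak} and \textsc{Z-Dominance} are in $P$.
\begin{proof}
The same algorithm serves for both modes, with the parentheses read for \textsc{Weak}: \emph{For each row $t \neq s$ and each column $w$, start from the whole game and remove (weakly) dominated strategies other than $s,t,w$, in any order, for as long as possible. Accept if for some $t,w$ the row $t$ (weakly) dominates $s$ against the resulting subgame $K$.}

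If the algorithm accepts, $s$ is eliminable. Conversely, suppose that $t$ (weakly) dominates $s$ in a reachable subgame $G$. Choose a column $w \in G$, with $A_{tw}>A_{sw}$ in the mode \textsc{Dominance}, and consider the subgame $K$ computed for $t,w$.

By Lemma \ref{basic}, a strategy that is dominated against $K$ by any strategy is also dominated by one of $K$. Hence $K$ satisfies (b) in the whole game. The steps leading to $G$ remove only unprotected strategies. So if $K$ satisfied (a), then $G$ would have a barrier by Lemma \ref{exchange}. This is impossible, because $s$ is never better than $t$ against $G$. Thus $t$ weakly dominates $s$ against $K$. In the mode \textsc{Dominance} it even dominates $s$, as $w \in K$.
\end{proof}
\end{theorem}

We come to the matrix behind all remaining lower bounds. Fix a padded rule system, and write $c \sim d$ if $c$ and $d$ are different members of the list with the same head. The rules are rows and the atoms are columns. In addition, each rule $c$ has a \emph{guard row} $\bar c$ and a \emph{guard column} $\hat c$. The matrix $M$ is
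$$\begin{array}{c|cc}
 & x & \hat d \\ \hline
c & [x \in b(c)] & [c = d] \\
\bar c & [x = h(c)] & [c \sim d]
\end{array}$$

\begin{lemma}
\label{matrix}
In any subgame of $(M,1-M)$ that contains all guards, the weak dominations are exactly the following, and each of them is a domination.
\begin{enumerate}
\item[(R)] A rule $c$ by a guard row $\bar d$ with $d \sim c$, provided that all atoms of $b(c)$ are absent.
\item[(A)] An atom $x$ by a guard column $\hat c$ with $h(c)=x$, provided that the rule $c$ is absent.
\end{enumerate}
\begin{proof}
View each strategy as the set of positions of its $1$s. A row is weakly dominated by its supersets, and a column by its subsets. Let $H(x)$ be the set of rules with head $x$, and put $S(c)=H(h(c)) \setminus \{c\}$. The sets $H(x)$ are disjoint and have at least three elements. Hence the sets $S(c)$ have at least two elements and are pairwise incomparable.

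On the guard columns, row $c$ is the set $\{c\}$ and row $\bar d$ is the set $S(d)$. The only inclusions between different rows are thus $\{c\} \subsetneq S(d)$ for $c \sim d$. On the atoms, $c$ is $b(c)$, and $\bar d$ is $\{h(c)\}$, which is disjoint from $b(c)$. So the inclusion extends to the subgame iff all of $b(c)$ is absent.

On the guard rows, column $x$ is the set $H(x)$ and column $\hat c$ is the set $S(c)$. The only inclusions between different columns are thus $S(c) \subsetneq H(x)$ for $h(c)=x$. On the rules, $\hat c$ is $\{c\}$, and $x$ has a $0$ in row $c$ because $x \notin b(c)$. So the inclusion extends to the subgame iff $c$ is absent.
\end{proof}
\end{lemma}

\begin{theorem}
\label{phard}
2-\textsc{Z-Weak}, 2-\textsc{Z-Dominance}, 2-\textsc{Z-Simultaneous}, 3-\textsc{Strict} and 4-\textsc{Z-Strict} are $P$-hard.
\begin{proof}
We reduce from \textsc{Horn}. For the first three problems use $(M,1-M)$. By Lemma \ref{matrix} no guard is ever removed, and (R) and (A) are precisely the conditions for a rule to fire and for an atom to be derived. By induction, every removed rule fires and every removed atom is derived. By induction on derivations, no such rule or atom remains in a terminal subgame. So a rule is eliminable iff it fires.

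For strict dominance, give the guards a bonus. Put $\alpha_{ij}=[i \text{ is a guard}]$ and $\beta_{ij}=[j \text{ is a guard}]$, and consider
$$(M+\alpha,\; 1-M+\beta) \qquad \text{and} \qquad (1+M+\alpha-\beta,\; 2-M-\alpha+\beta).$$
The first game has payoffs in $\{0,1,2\}$. The second has payoffs in $\{0,1,2,3\}$ and constant sum $3$. They have the same strict dominations, since a term that depends only on the opponent's strategy affects no comparison.

A bonus of $1$ cannot turn a strictly smaller integer into a strictly larger one. So each strict domination in these games is a weak domination in $(M,1-M)$. Conversely, in (R) and (A) a guard weakly dominates a non-guard, and the bonus makes this strict. Hence, while all guards are present, the strict dominations are exactly (R) and (A), and again a rule is eliminable iff it fires.
\end{proof}
\end{theorem}

\section{$NP$-completeness}
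If the two players may use different matrices, we can add a choice to the rule system.

\begin{theorem}
\label{nphard}
2-\textsc{Weak} and 2-\textsc{Dominance} are $NP$-hard.
\begin{proof}
Given a CNF formula, take as atoms both literals of each variable, the clauses, and a symbol $\top$. The rules are
\begin{itemize}
\item $D \leftarrow \{\ell\}$, for each clause $D$ and each literal $\ell$ of $D$;
\item $e_\ell \colon \top \leftarrow \emptyset$, one for each literal $\ell$;
\item $s \colon \top \leftarrow \{D \mid D \text{ is a clause}\}$.
\end{itemize}
Pad this system and form $M$. Obtain $N$ from $M$ by redefining the column of each literal $\ell$: its $1$s are now in row $e_\ell$ and in the guard rows $\bar c$ with $h(c) \in \{\ell,\neg\ell\}$. We claim that in both modes, $s$ is eliminable in the game $(M,1-N)$ iff the formula is satisfiable.

While all guards are present, Lemma \ref{matrix} still describes the comparisons between rows, and those between columns other than literals. On the guard rows of $N$, a literal $\ell$ is the set $H(\ell) \cup H(\neg\ell)$. Apart from $\neg\ell$, no other column contains this set, and the only other columns contained in it are the $\hat c$ with $h(c) \in \{\ell,\neg\ell\}$. Such a $c$ is a padding rule, and $\hat c$ cannot weakly dominate $\ell$ while $c$ is present, since $N_{c,\hat c}=1$ and $N_{c,\ell}=0$. It follows that no guard is ever removed. By (R) and (A), none of $\bot$, $\bot'$ and the padding rules can be the first of these to be removed. Consequently a literal can be eliminated only by its negation, and the removed literals never include a complementary pair.

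Suppose that $s$ is removed. By (R), every clause $D$ was removed earlier. By (A), so was some rule $D \leftarrow \{\ell\}$, and by (R), so was its literal $\ell$. Making the removed literals true therefore satisfies the formula.

Conversely, take a satisfying assignment. For each true literal $\ell$, remove the rule $e_{\neg\ell}$ by (R). The columns $\ell$ and $\neg\ell$ of $N$ now differ only in row $e_\ell$, where $\neg\ell$ is better, so remove $\ell$. Next, for each clause $D$, remove a rule $D \leftarrow \{\ell\}$ with $\ell$ true by (R), and then $D$ by (A). Finally remove $s$ by (R). All these steps are dominations, so they are valid in both modes.
\end{proof}
\end{theorem}

All our reductions take logarithmic space, and hardness persists when $k$ is increased or a restriction is dropped. Theorem \ref{main} thus follows from membership in $NP$, the upper bounds in Theorems \ref{innl}, \ref{easy} and \ref{zinp}, and the lower bounds in Theorems \ref{nlhard}, \ref{phard} and \ref{nphard}.

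\section{Conclusions}
Dominance and weak dominance can already simulate Horn rules in constant-sum games with two payoff values. To simulate them by strict dominance, it suffices to break ties in favour of the guards. This costs one more payoff value, or two more if the sum is to stay constant, which accounts for the thresholds $3$ and $4$ in the classification. By Theorem \ref{innl}, these thresholds cannot be lowered unless $NL=P$.

The step from $P$ to $NP$ has an equally short explanation. In a constant-sum game, two strategies that tie for their owner also tie for the opponent, and Lemma \ref{exchange} trades one for the other. In a general game the opponent may tell them apart, and the decision which of them to keep can encode a truth value.

\end{document}
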